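# A constant-factor dispatch policy for maintaining partially observed devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demand response (DR) programs depend on automated DR devices (ADRs) whose failures can be seen only through noisy meter readings. Index policies for repairing ADRs price each repair separately. A crew, however, is paid for a trip, and the cost of the trip couples all the repair decisions. We consider independent, initially working, two-state ADRs with geometric lifetimes and arbitrary known reading distributions. Visiting a set of ADRs has an arbitrary monotone subadditive cost, and the number of crews is not capped. We study a policy that dispatches a crew once the revenue estimated to have been lost on some set of ADRs pays for visiting that set. We show that this policy, combined with a fixed and possibly empty set of ADRs that is visited before every event, has expected cost within a universal constant factor of the optimum. The guarantee holds simultaneously for all horizons and discount factors. When the cost is the length of a tour in an arbitrary metric, the policy can be implemented in polynomial time. The constant we prove is large, but it does not depend on the size of the fleet, its geography, the failure rates, or the signal-to-noise ratios.

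## Nomenclature

**Indices**

- $i$: index of ADRs
- $r,s,t$: indices of DR events
- $w$: time scale, a power of two

**Constants and parameters**

- $D$, $T$: number of ADRs and number of DR events
- $p_i$: failure probability of ADR $i$
- $\lambda_i$: revenue lost in an event in which ADR $i$ is not working
- $Q_{i1}$, $Q_{i0}$: reading distributions of a working and a failed ADR

**Variables**

- $\xi_{it}$: indicator of a failure shock
- $S_t$: set of ADRs visited before event $t$
- $\ell_{it}$: likelihood ratio of a reading
- $R_{it}$, $u_{it}$: posterior odds and posterior probability of failure
- $B_{it}$: estimated revenue lost since the last visit

**Functions**

- $c(S)$: cost of visiting the set $S$
- $\sigma(B)$: set visited when the accounts are $B$
- $J_T(\pi)$: expected cost of policy $\pi$ over $T$ events

## I. Introduction

A utility that offers a demand response program installs devices that shed load automatically when they receive a signal. Many of these devices cannot report their own condition. The utility must therefore infer failures from consumption data, and weigh the revenue it may be losing against the expense of sending a crew.

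Abad and Iyengar [1] modeled each ADR as a two-state partially observable Markov decision process (POMDP), of the kind studied in quality control and change detection [2], [3]. They showed that a threshold policy is optimal for one ADR. For a fleet with a limited number of crews they proposed Whittle's index policy [4], and reported numerical evidence that it is close to optimal. In their model every repair has its own price. When crews travel, the price of a repair depends on which other ADRs are on the route. Weak evidence may justify a short detour, and many weakly suspected ADRs may together justify a long trip. Relaxing the crew constraint then no longer separates the problem into single-ADR problems.

In this paper we show that a simple policy handles this coupling for every noise level. The utility keeps an account for each ADR, to which it adds the posterior expected loss after every event. It visits a set of ADRs when their accounts pay for the visit. We prove that, for independent and initially working ADRs and any monotone subadditive dispatch cost, this *balancing policy* satisfies
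$$
J_T(\text{balancing})\le C\Big(J_T(\pi)+T\sum_i p_i\lambda_i\Big)
$$
for every policy $\pi$ and horizon $T$, where $C$ is a universal constant. The additive term is at most $J_T(\pi)$ if servicing ADR $i$ costs at least $p_i\lambda_i$ on site. In general it is removed by a preprocessing step. For routing costs in an arbitrary metric we give a polynomial-time version with the same guarantee.

Shared set-up costs are a classical subject in maintenance; see [5] for a review. The guarantees known to us concern more restricted or fully observed models. Guha et al. [6] gave constant-factor policies for several reward-maximizing restless bandits, with switching costs that are additive over arms. For general switching costs, and for machines on a network, the available policies are heuristic [7], [8]. With deterministic demand, periodic policies are near-optimal for submodular joint costs [9], and inventory routing in general metrics has an $O(\log\log T)$-approximation [10]. With fully observed, adversarial requests, logarithmic competitive ratios are known for general set costs [11] and for Steiner trees [12]. The closest result is that of Mari et al. [13], who obtained a constant ratio for fully observed Poisson requests on a tree. To the best of our knowledge, no constant factor was known for our problem in general metrics, even with noiseless readings.

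Balancing delay against service cost is a familiar idea in online algorithms [14] and stochastic inventory control [15]. Our contribution is the lower bound on all other policies. The accounts of unvisited ADRs never pay for a trip, so they resemble a feasible dual solution. However, an account becomes large only some time after a failure, and another policy might have acted earlier. We show that the midpoints of the outages under the balancing policy are, in a precise sense, as dispersed as independent failures. The selector process theorem of Park and Pham [16] then transfers the dual solution to an independent sample. A change of measure accounts for the false alarms that every policy must answer.

Our model prices crew effort and does not impose the hard limit on the number of crews used in [1]. We have not tried to optimize $C$, and the value that our proof gives is far too large to be a practical estimate.

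## II. ADR dispatch problem

There are $D$ ADRs, all working at time $0$. Each period $t=1,2,\dots$ has three steps.

1. ADR $i$ receives a shock ($\xi_{it}=1$) with probability $p_i\in(0,1)$, independently of everything else. A shock makes a working ADR fail and has no effect on a failed one.
2. The utility chooses a set $S_t$, pays $c(S_t)$, and resets the ADRs in $S_t$ to the working state.
3. DR event $t$ takes place, and each failed ADR $i$ loses $\lambda_i>0$. The meter at $i$ returns a conditionally independent reading, with distribution $Q_{i1}$ if the ADR works and $Q_{i0}$ otherwise.

These are the device dynamics of [1]. The reading distributions are arbitrary. In particular, a random load-shed or clock mismatch that is redrawn at each event is covered by taking $Q_{i1}$ to be a mixture.

A policy chooses $S_t$ using the earlier readings, the states found on earlier visits, and its own randomization. Its cost $J_T(\pi)$ is the expected sum of the dispatch costs and lost revenue in periods $1,\dots,T$.

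We assume that $c(\emptyset)=0$ and that $c$ is monotone and subadditive. We call $c$ a *routing cost* if $c(S)$ is the length of a shortest tour through $S$ and a depot $0$ in a metric $d$. On-site costs $c_i$ and a call-out fee $c_0$ are included by adding $(c_i+c_j)/2$ to $d(i,j)$ for $i\ne j$. For a vector $y$ we write $y(S)=\sum_{i\in S}y_i$.

### A. Balancing policy

Let $\ell_{it}\in[0,\infty]$ be the likelihood ratio of $Q_{i0}$ to $Q_{i1}$ at the reading from event $t$. Start from $R_{i0}=B_{i1}=0$. If $i\in S_t$, set $R_{it}=u_{it}=B_{i,t+1}=0$. Otherwise set
$$
R_{it}=\ell_{it}\,\frac{R_{i,t-1}+p_i}{1-p_i},\qquad
u_{it}=\frac{R_{it}}{1+R_{it}},\qquad
B_{i,t+1}=B_{it}+\lambda_i u_{it}. \tag{1}
$$
We use the conventions $0\cdot\infty=0$ and $\infty/(1+\infty)=1$. By Bayes' rule, $u_{it}$ is the posterior probability that ADR $i$ was failed during event $t$.

A map $\sigma$ from account vectors to sets of ADRs is an *$\alpha$-balanced rule* if, for every $B\ge0$,

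- **(R1)** $c(\sigma(B))\le\alpha B(\sigma(B))$;
- **(R2)** $B(S)\le c(S)$ for every $S$ disjoint from $\sigma(B)$;
- **(R3)** $\sigma(B')=\sigma(B)$ whenever $0\le B'\le B$ with equality on $\sigma(B)$.

Property (R3) is a form of the loser-independence used in mechanism design [17]. The *balancing policy* visits $S_t=\sigma(B_t)$. It does not depend on the horizon.

### B. Computing the dispatch set

A *test* declares each set $A$ winning or losing, using only the accounts in $A$. The empty set loses. The test is *monotone* if a winning set still wins when members are added or accounts are raised.

For routing costs we use the moat-growing process of Goemans and Williamson [18]. Each $i\in A$ starts with radius $z_i=0$ and budget $B_i/2$. The *clusters* are the components of the graph on $A$ whose edges are the pairs with $z_i+z_j\ge d(i,j)$. A cluster is *active* while its remaining budget is positive. An active cluster spends its budget at unit rate, and all its radii grow at unit rate. Merging clusters pool their budgets. The set $A$ wins if $z_i\ge d(i,0)$ for some $i$ when all budgets have been spent.

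**Lemma 1.** *This test is monotone. If $A$ loses, then $B(S)\le c(S)$ for all $S\subseteq A$. If $A$ is an inclusion-minimal winning set, then the process yields a tour through $A$ and the depot of length at most $2B(A)$.*

*Proof.* Compare a process with a second one that has more members or larger budgets. We claim that at all times the radii of the first are no larger, each of its clusters lies in a cluster of the second, and each cluster of the second has at least the total remaining budget of the first-process clusters inside it.

If one of these inner clusters is active, then so is the outer cluster, and the inner total falls at least as fast as the outer budget. Otherwise the inner total is zero. Thus the inequalities for radii and budgets persist, and the inequality for radii preserves containment at mergers. This proves monotonicity.

Let $y_U$ be the length of time for which $U$ is an active cluster. The sum of $y_U$ over the clusters separating $i$ from $j$ is at most $d(i,j)$. If $A$ loses, then also $\sum_{U\ni i}y_U<d(i,0)$. A tour through $S$ and the depot crosses every cluster that meets $S$ at least twice. The budgets of the members of $S$ are spent only by such clusters. Hence
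$$
c(S)\ge2\sum_{U\cap S\neq\emptyset}y_U\ge B(S).
$$

Now let $A$ be a minimal winning set, and let $i$ reach the depot. By minimality, $A$ ends as a single cluster. At each merger, record just enough tight edges to connect the merging clusters. Together with the edge $(i,0)$, these edges form a tree.

Suppose that at some time an inactive cluster $U\not\ni i$ has only one tree edge leaving it. This cluster brings no budget to later mergers, and deleting it leaves every later cluster connected by tight edges. The process on $A\setminus U$ therefore has the same radii as before. So $A\setminus U$ wins, a contradiction.

Thus, while the process runs, every inactive cluster has tree degree at least two. For the cluster containing $i$, this counts the depot edge. The active clusters therefore have average degree at most two. The length of the tree is at most the time integral of their total degree, which is at most $2\sum_Uy_U=B(A)$. Doubling the tree gives the tour. ∎

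**Theorem 1.** *Every monotone subadditive cost has a $1$-balanced rule. Every routing cost has a $2$-balanced rule that can be evaluated, together with tours satisfying the bound in (R1), in a number of arithmetic operations polynomial in $D$.*

*Proof.* For a general cost, let $A$ win if it contains a nonempty $S$ with $B(S)\ge c(S)$. For a routing cost, use the test of Lemma 1.

Order the sets $A$ by $\sum_{i\in A}2^i$. Repeatedly select and remove the first winning subset of the remaining ADRs, until the remaining set loses. Let $\sigma(B)$ be the union of the selected sets. By monotonicity, the first winning subset is found by trying to delete the ADRs in the order $D,\dots,1$. So $O(D^2)$ tests suffice.

Each selected set is inclusion-minimal, which gives (R1) by subadditivity. The remaining set loses, which gives (R2). If accounts outside $\sigma(B)$ are lowered, every selected set still wins and every losing set still loses. The same sets are then selected, which gives (R3). ∎

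## III. Performance of the balancing policy

Fix $T$ and an $\alpha$-balanced rule, and let $L$ be the expected revenue lost by the balancing policy. Since $L=\mathbb E\sum_{i,t}\lambda_iu_{it}$, property (R1) gives
$$
J_T(\text{balancing})\le(1+\alpha)L. \tag{2}
$$
The rest of this section bounds $L$. We write $a\lesssim b$ if $a$ is at most a universal constant times $b$. Time intervals consist of integers, and we drop the index $i$ when discussing one ADR.

### A. Comparison with independent sampling

A random subset $X$ of a finite set $\mathcal E$ is *$q$-spread* if $\mathbb P(F\subseteq X)\le\prod_{e\in F}q_e$ for every $F\subseteq\mathcal E$. The next lemma is a version of the theorem of Park and Pham [16]. We include a proof for unequal probabilities, which follows their argument and the truncation of Bednorz et al. [19].

**Lemma 2.** *Let $\mathcal Y\subseteq\mathbb R_+^{\mathcal E}$ be nonempty and bounded, and put $\Phi(A)=\sup_{y\in\mathcal Y}y(A)$. Let $X$ be $q$-spread, and let $W$ contain each $e$ independently with probability $\min\{1,8q_e\}$. Then $\mathbb E\Phi(X)\le18\,\mathbb E\Phi(W)$.*

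*Proof.* We may assume that $\mathcal Y$ is closed under setting coordinates to zero, and that $\mu=\mathbb E\Phi(W)>0$. Call a set $A$ *low* if $\Phi(A)\le2\mu$. The set $W$ is low with probability at least $1/2$.

Call $e$ *heavy* if $\Phi(\{e\})>2\mu$. A low set has no heavy element. Considering the events that $W$ has exactly one heavy element gives
$$
\mu\ge\tfrac12\sum_{e\text{ heavy}}\mathbb P(e\in W)\,\Phi(\{e\}).
$$
Heavy elements thus contribute at most $2\mu$ to $\mathbb E\Phi(X)$. Delete them, so that all coordinates are at most $2\mu$.

Fix an integer $n\ge1$, and let $\mathcal Y_n$ consist of the vectors with $y(\mathcal E)>4\mu(n+1)$. For $y\in\mathcal Y_n$ and a low set $A$, let $z$ be the largest nonnegative number with
$$
\sum_{e\in A}\min\{y_e,z\}\ge\tfrac12\sum_{e\in\mathcal E}\min\{y_e,z\}. \tag{3}
$$
It exists because (3) holds at zero and fails for $z\ge\max_e y_e$. Put $H(y,A)=\{e:y_e>z\}$, abbreviated to $H$.

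Comparing right derivatives in (3) gives $|H\setminus A|>|H|/2$. Also, (3) gives $2\mu\ge\frac12\big(y(\mathcal E)-2\mu|H|\big)$, so $|H|>2n$.

Let $X_0$ be any set with $\Phi(X_0)>4\mu(n+1)$. Among the $y\in\mathcal Y_n$ with $H(y,A)\subseteq A\cup X_0$, choose one that minimizes first $j=|H|$ and then $k=|H\setminus A|$. Such vectors exist, since some $y\in\mathcal Y_n$ is supported in $X_0$. Call $F=H\setminus A$ a *fragment of $A$ of type $(j,k)$*. It satisfies $F\subseteq X_0$, $k>n$ and $j<2k$.

We claim that, for given $V$, $j$ and $k$, at most $\binom jk$ sets $F\subseteq V$ are fragments of $V\setminus F$ of type $(j,k)$. Fix one such set $F^*$, with vector $y^*$, level $z^*$ and top set $H^*\subseteq V$. Let $F$ be another, and put $A=V\setminus F$.

All $k$ elements of $F^*$ have $y^*_e>z^*$. Replacing $V\setminus F^*$ by $A$ therefore cannot decrease the left side of (3) at $(y^*,z^*)$. Hence $H(y^*,A)\subseteq H^*\subseteq A\cup F$, and $y^*$ was a candidate when $F$ was chosen. Minimality of $j$ gives $H(y^*,A)=H^*$. Minimality of $k$ then gives $F=H^*\setminus A$. So $F\subseteq H^*$, which proves the claim.

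For disjoint $A$ and $F$ we have $\mathbb P(W=A)\prod_{e\in F}q_e\le8^{-|F|}\,\mathbb P(W=A\cup F)$. Apply the union bound over the fragments of each low $A$, and sum with weights $\mathbb P(W=A)$. This gives
$$
\tfrac12\,\mathbb P\big(\Phi(X)>4\mu(n+1)\big)\le\sum_{k>n}8^{-k}\sum_{j<2k}\binom jk\le2^{-n}.
$$
Summing these tails gives $\mathbb E\Phi(X)\le16\mu$. Restoring the heavy elements completes the proof. ∎

### B. Midpoints of outages

Let $\ell^-$ and $\ell^+$ be the likelihood ratios of readings from a working and a failed ADR. Almost surely $\ell^-<\infty$ and $\ell^+>0$. For $f\ge0$,
$$
\mathbb E[\ell^-f(\ell^-)]=\mathbb E[f(\ell^+);\ \ell^+<\infty],\qquad
\mathbb E\ell^-\le1,\qquad \mathbb E[1/\ell^+]\le1. \tag{4}
$$
We have $\mathbb P(\ell^+>z)\ge z\,\mathbb P(\ell^->z)$ and $\mathbb P(\ell^+\le z)\le z\,\mathbb P(\ell^-\le z)$. Using the first for $z\ge1$ and the second for $z<1$ shows that $\ell^+$ stochastically dominates $\ell^-$.

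We can therefore run the balancing policy on independent pairs $\ell^-_{it}\le\ell^+_{it}$, independent of the shocks, where the policy sees the member that matches the current state. By (1), an account is nondecreasing in each ratio seen since the last visit. In particular, an earlier failure gives an account that is at least as large.

An *outage* is an interval $[o,\tau)$ of events missed because of one failure. Here $o$ is the time of the shock, and $\tau>o$ is the time of the next visit, or $T+1$ if there is none. Its *midpoint* is $m=o+\lfloor(\tau-o)/2\rfloor$.

**Lemma 3.** *Conditionally on all the pairs $(\ell^-_{it},\ell^+_{it})$, the set of midpoints $(i,m)$ under the balancing policy is $q$-spread, with $q_{(i,m)}=2p_i/(1-p_i)$.*

*Proof.* Fix distinct points $(i_j,m_j)$ and parities $\delta_j\in\{0,1\}$. Consider the shock arrays for which, for every $j$, ADR $i_j$ has an outage with midpoint $m_j$ and length of parity $\delta_j$. This outage ends at the first visit $\tau_j$ after $m_j$, or at $T+1$, and starts at
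$$
o_j=2m_j+\delta_j-\tau_j. \tag{5}
$$
Map each such array $\xi$ to the array $\xi'$ obtained by deleting the shocks $(i_j,o_j)$. We show that this map is injective.

Let $\xi^1$ and $\xi^2$ have the same image $\xi'$. Suppose that the two runs make the same visits before time $t$. Let $i\in S^1_t$, and let $v$ be the time of the last earlier visit to $i$, or $0$ if there is none. We claim that $B^2_{it}\ge B^1_{it}$.

This is immediate if $i$ has no shock in $(v,t)$ in the first run, or if its first such shock belongs to $\xi'$. Otherwise that shock is some $o^1_j$, so that $\tau^1_j=t$ and $v<m_j<t$. Since the earlier visits agree, $\tau^2_j\ge t$ and $o^2_j>v$. By (5), $o_j^2\le o_j^1$. The failure is thus no later in the second run, and the claim follows.

Symmetrically, $B^1_{it}\ge B^2_{it}$ for $i\in S^2_t$. Applying (R3) twice to the coordinatewise minimum gives
$$
S^1_t=\sigma\big(\min\{B^1_t,B^2_t\}\big)=S^2_t.
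$$
By induction all visits agree, and (5) gives $\xi^1=\xi^2$.

Since $\mathbb P(\xi)=\mathbb P(\xi')\prod_jp_{i_j}/(1-p_{i_j})$, the arrays under consideration have total probability at most $\prod_jp_{i_j}/(1-p_{i_j})$. Summing over the parities proves the lemma. ∎

### C. Time scales of the evidence

An outage may end before the readings have revealed it. To account for such outages we need to know how fast evidence accumulates. Fix the universal constants
$$
\varepsilon=1/200,\qquad \eta_*=\exp(8/\varepsilon),\qquad \kappa=\varepsilon/\eta_*^2,
$$
and a power of two $K\ge4$ with $\exp(2)\,(1-\varepsilon/2)^{\lfloor K/3\rfloor}\le\varepsilon$.

For one ADR, let $\Lambda_n$ be the product of the first $n$ terms of a sequence of independent copies of $\ell^+$. For $v=1,2,4,\dots$, let $\eta_v$ be the least $\eta\in[\eta_*,\infty]$ with
$$
\mathbb P\Big(\max_{n\le3v}\Lambda_n>\eta\Big)\le\varepsilon.
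$$
For powers of two $v<1$, put $\eta_v=\eta_*$. The sequence $\eta_v$ is nondecreasing.

**Lemma 4.** *If $0<\eta\le\eta_v$ is finite and $n\ge Kv$, then $\mathbb P(\Lambda_n<\kappa\eta^2)\le\varepsilon$. If $\eta_v>\eta_*$, then $\eta_{Kv}\ge\eta_v^2$. In all cases $\eta_{Kv}\ge\kappa\eta_v^2$.*

*Proof.* For $\eta\le\eta_*$, the first claim follows from Markov's inequality and $\mathbb E[1/\Lambda_n]\le1$.

Let $\eta_*\le\eta<\eta_v$, and put $\theta=1/\ln\eta\le\varepsilon/8$. By (4), both $\Lambda_n^{-1}$ and $\Lambda_n^{-\theta}$ are supermartingales. Stop them when $\Lambda_n$ first exceeds $\eta$, or at time $3v$. The first alternative has probability more than $\varepsilon$. Since
$$
z^{-\theta}\le1+\theta/z-(1-\exp(-1))\mathbf 1\{z>\eta\},
$$
optional stopping gives $\mathbb E\Lambda_{3v}^{-\theta}\le1-\varepsilon/2$. For $n\ge Kv$ it follows that
$$
\mathbb P(\Lambda_n\le\eta^2)\le\eta^{2\theta}\,\mathbb E\Lambda_n^{-\theta}\le\exp(2)\,(1-\varepsilon/2)^{\lfloor K/3\rfloor}\le\varepsilon.
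$$
This also implies $\eta_{Kv}\ge\eta^2$. Letting $\eta\uparrow\eta_v$ completes the first two claims. The third follows from the second and $\kappa\eta_*^2=\varepsilon$. ∎

Call a scale $w\in\{1,2,4,\dots\}$ *short* if $pw\,\eta_{w/K}\le1$. For a short scale put
$$
h_w=\min\Big\{\eta_w,\frac1{pw}\Big\},\qquad
\zeta_w=\frac{\varepsilon^2}2\min\Big\{\kappa\eta_{w/K}^2,\frac1{pw}\Big\}\ \ge\ \frac{\varepsilon^2\kappa}2\,\eta_{w/K}. \tag{6}
$$
A *box* of the ADR is an interval $I=[a,a+4w)\subseteq[1,T]$, where $w$ is short and $a$ is a multiple of $w$. Let $I_1,\dots,I_4$ be its consecutive quarters, and define
$$
\rho_t=\frac1w\sum_{s\in I_1}\prod_{r=s}^t\ell^-_r\quad(t\in I_3),\qquad
Z_I=\frac1w\sum_{t\in I_3}\min\{\rho_t,h_w\}.
$$
The statistic $Z_I$ measures how much the readings of a working ADR would resemble a failure. By (4), $\mathbb EZ_I\le1$. A box is *live* if $Z_I\ge\zeta_w$ and the balancing policy does not visit the ADR during $I$.

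Summing over all ADRs, put
$$
V_1=\sum_{\text{outages}}\ \sum_{t\in[o,m)}\lambda u_t,\qquad
V_2=\sum_{\text{live boxes}}\lambda pw^2Z_I.
$$

**Lemma 5.** $L\lesssim\mathbb EV_1+\mathbb EV_2+T\sum_ip_i\lambda_i$.

*Proof.* It suffices to treat one ADR. In this proof $L$, $V_1$ and $V_2$ denote its contributions. Let $\nu(n)$ be its expected number of outages of length at least $n$, so that $L=\lambda\sum_{n\ge1}\nu(n)$.

Let $A(o,n)$ be the event that the ADR works in event $o-1$ and would not be visited during $[o,o+n)$ if it showed the ratios $\ell^+$ from time $o$ on. This event is independent of its shocks from time $o$ on. Hence
$$
\nu(n)=p\sum_{o\le T+1-n}\mathbb P(A(o,n)).
$$
On $A(o,n)$, the ADR would also remain unvisited if it showed any smaller ratios. This follows from (R3) by induction on time.

Fix a scale $w$ and a time $o\le T+1-10w$. Let $a$ be the multiple of $w$ in $[o+w,o+2w)$, and let $I=[a,a+4w)$, with quarters as above. The pairs of this ADR in $I$ are independent of $A(o,w)$, and $A(o,10w)\subseteq A(o,w)$. For $t\in I_3$, let
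$$
G_t=\Big\{p\sum_{s\in I_1}\prod_{r=s}^t\ell_r^+\ge\kappa/2\Big\}.
$$
We claim that
$$
\mathbb P(A(o,10w))\le5\varepsilon\,\mathbb P(A(o,w))+\frac1w\sum_{t\in I_3}\mathbb P(A(o,10w)\cap G_t)+2\,\mathbb E[Z_I;\ I\text{ live}], \tag{7}
$$
where the last term is omitted if $w$ is not short.

Suppose first that $w$ is not short. Apply Lemma 4 with $v=w/K$ and $\eta=\max\{1,1/(pw)\}$. Each product in $G_t$ has at least $w$ factors, so it is below $\kappa/(pw)$ with probability at most $\varepsilon$. With probability at least $1-2\varepsilon$, at most half of the products are below this value, and then $G_t$ holds. This gives (7).

Suppose next that $w$ is short. Let $N$ be the event that the ADR works in event $o-1$ and would not be visited during $[o,a+4w)$ if it showed the ratios $\ell^-$ from time $o$ on. Independently of $N$ and the pairs, the ADR has no shock in this interval with probability at least $1-6pw\ge1/2$. Therefore
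$$
2\,\mathbb E[Z_I;\ I\text{ live}]\ge\frac1{w^2}\sum_{s\in I_1}\sum_{t\in I_3}\mathbb E\Big[\prod_{r=s}^t\ell^-_r;\ N,\ \rho_t\le h_w,\ Z_I\ge\zeta_w\Big].
$$
For given $(s,t)$, let a tilde indicate that $\ell^-_r$ is replaced by $\ell_r^+$ for $s\le r\le t$. The condition $\tilde\rho_t\le h_w$ forces these ratios to be finite. By (4), the summand equals $\mathbb P(\tilde N,\ \tilde\rho_t\le h_w,\ \tilde Z_I\ge\zeta_w)$.

We have $A(o,10w)\subseteq\tilde N$, and $\tilde\rho_t>1/(pw)$ implies $G_t$. To prove (7), it remains to show that the event
$$
\{\tilde\rho_t>\eta_w\}\cup\{\tilde Z_I<\zeta_w\}
$$
has probability at most $5\varepsilon$ on average over $(s,t)$.

The first part has probability at most $\varepsilon$, because $\tilde\rho_t\le\max_{s'\in I_1}\prod_{r=s'}^t\ell_r^+$. For the second part, concavity gives
$$
\tilde Z_I\ge\frac1{w^2}\sum_{s'\in I_1,\ s'\ge s}\ \ \sum_{t'\in I_3,\ t'\le t}\min\Big\{h_w,\prod_{r=s'}^{t'}\ell_r^+\Big\}.
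$$
For all but a fraction $2\varepsilon$ of the pairs $(s,t)$, this sum has at least $\varepsilon^2w^2$ terms. By Lemma 4, each term is at least $\min\{\kappa\eta_{w/K}^2,1/(pw)\}$ with probability at least $1-\varepsilon$. With probability at least $1-2\varepsilon$, at least half the terms are this large, and then $\tilde Z_I\ge\zeta_w$. This proves (7).

Now multiply (7) by $\lambda pw$ and sum over $o$ and $w$. Each box arises from at most $w$ values of $o$. If an outage of length at least $10w$ starts at $o$, then $G_t$ implies $u_t\ge\kappa/3$ by (1). Moreover, $I_3\subseteq[o+3w,o+5w)\subseteq[o,m)$, and these intervals are disjoint for different $w$. We obtain
$$
\lambda\sum_ww\,\nu(10w)\le5\varepsilon\lambda\sum_ww\,\nu(w)+\frac3\kappa\,\mathbb EV_1+2\,\mathbb EV_2.
$$
The function $\nu$ is nonincreasing and $\nu(1)\le pT$. So the left side is at least $(L-9\lambda pT)/10$, and the first term on the right is at most $10\varepsilon L=L/20$. The lemma follows. ∎

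### D. Lower bound for arbitrary policies

Let $\mathcal E$ consist of two kinds of elements.

- A *point* is a pair $e=(i,m)$ with $1\le m\le T$. It has $q_e=2p_i/(1-p_i)$.
- A *box element* is a pair $e=(I,j)$, where $I$ is a box of some ADR, $j$ is an integer, and $q_e=\mathbb P(Z_I\ge\zeta_w,\ 2^j\le Z_I<2^{j+1})$ is positive. Its *cap* is $v_e=\lambda pw^22^j/4$.

The set $\mathcal E$ is finite. Since $\mathbb EZ_I\le1$, the elements of one box satisfy
$$
\sum_eq_e\le1/\zeta_w,\qquad \sum_eq_ev_e\le\lambda pw^2. \tag{8}
$$

A *packing* gives each element a weight $y_e\ge0$ and a window in $[1,T]$, subject to three conditions.

- **(P1)** A box element $(I,j)$ has window $I_4$ and weight at most $v_e$.
- **(P2)** A point $(i,m)$ has a window $[m,m')$ and weight at most $\lambda_i(m'-m)$. Points of the same ADR with positive weight have disjoint windows.
- **(P3)** For all $t$ and $S$, the elements of the ADRs in $S$ whose windows contain $t$ have total weight at most $c(S)$.

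Let $\Phi(A)$ be the supremum of $y(A)$ over all packings.

**Lemma 6.** *There is a $q$-spread random set $X\subseteq\mathcal E$ with $V_1+V_2\lesssim\Phi(X)$.*

*Proof.* Split the live boxes into $4\log_2K$ classes, according to $\log_2w$ modulo $\log_2K$ and $a/w$ modulo $4$. Take the class that contributes most to $V_2$. In this class, the boxes of one ADR and one scale are disjoint. Scan the class in order of decreasing scale, and keep each box that meets no previously kept box of the same ADR.

A kept box of scale $w$ meets at most $2w/w'$ boxes of the class at each scale $w'\le w/K$. These contribute at most
$$
\sum_{w'\le w/K}\frac{2w}{w'}\,\lambda pw'^2\eta_{w/K}\le\lambda pw^2\eta_{w/K}
$$
to $V_2$. By (6), this is at most a universal constant times the contribution of the kept box. So the kept boxes carry a universal fraction of $V_2$.

Let $X$ contain all midpoints and, for each kept box, the element $(I,\lfloor\log_2Z_I\rfloor)$. The statistics $Z_I$ are functions of the pairs, and they are independent for boxes that are disjoint or belong to different ADRs. Conditioning on the pairs and using Lemma 3 shows that $X$ is $q$-spread.

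Give each box element in $X$ its cap as weight. Give the midpoint of an outage $[o,\tau)$ the window $[m,\tau)$ and the weight $\frac12\lambda\sum_{t\in[o,m)}u_t$. Give all other elements weight zero. Conditions (P1) and (P2) hold.

In a live box, (1) gives $R_t\ge pw\rho_t$ for $t\in I_3$. Hence $u_t\ge\frac12pw\min\{\rho_t,h_w\}$, and the account is at least $\frac12\lambda pw^2Z_I\ge2v_e$ throughout $I_4$. Likewise, the account is at least twice the weight of a midpoint throughout its window.

At time $t$, ADR $i$ has at most one kept box and one midpoint whose windows contain $t$, and it has none if $i\in S_t$. The total weight in (P3) is thus at most $B_t(S\setminus S_t)$. By (R2) and monotonicity, this is at most $c(S)$. The weights therefore form a packing, and the lemma follows. ∎

**Lemma 7.** *Let $W$ contain each $e\in\mathcal E$ independently with probability $\min\{1,8q_e\}$. Then $\mathbb E\Phi(W)\lesssim J_T(\pi)$ for every policy $\pi$.*

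*Proof.* Run $\pi$ on a new probability space. Each ADR has two independent streams of readings, drawn from $Q_{i1}$ and $Q_{i0}$, and shows the one that matches its state. Let $\ell^-_r$ denote the likelihood ratios of the first stream. All visits in this proof are those of $\pi$.

*Step 1: ignoring suspicious readings is costly.* For a box $I$ of scale $w$, put $n=\lceil w/K\rceil$, and let $s$ range over the first $n$ times in $I_4$. Then $[s,s+n)\subseteq I_4$. Define
$$
g_I=\min\Big\{\eta_{w/K},\ \frac1n\sum_s\prod_{r=s}^{s+n-2}\ell_r^-\Big\},
$$
where an empty product equals one. This is a nondecreasing function of the ratios in $I_4$. Concavity and (4) give $\mathbb Eg_I\ge\mathbb P(\Lambda_{n-1}\le\eta_{w/K})\ge1/2$.

Let $M_I$ be the event that the ADR is not visited during $I_4$. We claim that
$$
\sum_I\lambda pw^2\,\mathbb E[g_I;\ M_I]\lesssim J_T(\pi), \tag{9}
$$
where the sum is over the boxes of all ADRs.

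Let $N(s,n)\supseteq M_I$ be the event of no visit during $[s,s+n)$. Suppose that the first stream is redrawn from $Q_{i0}$ on $[s,s+n-2]$. Up to its next visit to this ADR, the policy then sees on that interval what it would see, in distribution, after a shock at $s$. Hence
$$
p\,\mathbb E\Big[\prod_{r=s}^{s+n-2}\ell^-_r;\ N(s,n)\Big]\le\mathbb P(\xi_s=1,\ N(s,n)).
$$
Let $\Delta_s$ be the time from $s$ until the first visit at or after $s$, or until $T+1$, truncated at $\lfloor1/p\rfloor$. Each $s$ is used by at most one box per scale. We have $w\le Kn$ and $n\le1/p$. Each value $n>1$ is a power of two that occurs at one scale, while $n=1$ occurs at no more than $1+\log_2K$ scales. So this ADR contributes at most
$$
K^2(2+\log_2K)\,\lambda\,\mathbb E\sum_s\xi_s\Delta_s
$$
to the left side of (9).

The last sum counts the pairs $(s,t)$ with $0\le t-s<\lfloor1/p\rfloor$, a shock at $s$, and no visit in $[s,t]$. For given $t$, at most one such shock hits a working ADR, and then the ADR is failed in event $t$. A shock to a failed ADR has no effect, so
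$$
\mathbb P(\xi_s=1,\ \text{failed in event }s-1,\ \text{no visit in }[s,t])\le p\,\mathbb P(\text{failed in event }t).
$$
Thus $\mathbb E\sum_s\xi_s\Delta_s$ is at most twice the expected number of missed events. This proves (9).

*Step 2: selecting elements.* Call a box and its elements *dense* if $\eta_w=\eta_*$, and *sparse* otherwise. For one ADR, (6) gives
$$
\sum_{\text{sparse short }w}\frac{\eta_{w/K}}{\zeta_w}
\le\frac2{\varepsilon^2}\sum_{\text{sparse short }w}\Big(\frac1{\kappa\eta_{w/K}}+pw\,\eta_{w/K}\Big)
\le\frac2{\varepsilon^2}\Big(\frac{2\log_2K}\kappa+2\Big)=:\frac1{2\gamma}. \tag{10}
$$
To see the second inequality, let $w_1$ be the first sparse scale. Lemma 4 gives $\eta_{w/K}\ge2^j$ for $w\ge K^jw_1$. Also, $pw\,\eta_{w/K}$ at least doubles from one scale to the next, and it is at most one on short scales.

Form a random set $Y$ as follows. Select the point $(i,m)$ if $\xi_{im}=1$. Select each sparse element $e=(I,j)$ with probability $\gamma q_eg_I$, using independent coins that the policy does not see. By (8) and (10), for any ADR and time $t$, the selection probabilities of its sparse elements whose windows contain $t$ sum to at most $1/2$.

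Reveal the selections of the sparse elements in order of decreasing scale. Box windows are nested or disjoint. Consider a box $I$ whose scale is no larger than that of any element of its ADR revealed so far. Condition on the shocks, the revealed selections, and all first-stream ratios other than those of this ADR in $I_4$.

The conditional law of the remaining ratios has a density proportional to $f_1f_2$ with respect to their product law. The factor $f_1$ comes from the selected elements whose windows contain $I_4$, and it is nondecreasing. The factor $f_2$ comes from the unselected ones, and it lies in $[1/2,1]$. Harris's inequality [20] states that nondecreasing functions of independent variables are nonnegatively correlated. So every bounded, nonnegative, nondecreasing function $\psi$ of these ratios has conditional expectation
$$
\frac{\mathbb E[\psi f_1f_2]}{\mathbb E[f_1f_2]}\ge\frac{\mathbb E[\psi f_1]}{2\,\mathbb Ef_1}\ge\frac12\,\mathbb E\psi. \tag{11}
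$$

Taking $\psi=g_I$ shows that each sparse element is selected with conditional probability at least $\gamma q_e/4$. Each point is selected independently with probability $p_i\ge\min\{1,8q_e\}/17$.

Let $\mathcal D$ be the set of all dense elements. It follows that $Y\cup\mathcal D$ stochastically dominates the set obtained from $W$ by keeping each element independently with probability $\gamma/32$. Since $\Phi$ is a supremum of nonnegative additive functions,
$$
\mathbb E\Phi(Y\cup\mathcal D)\ge\frac\gamma{32}\,\mathbb E\Phi(W). \tag{12}
$$

*Step 3: charging the packing.* Given $Y$, choose a packing supported in $Y\cup\mathcal D$ with total weight at least $\frac12\Phi(Y\cup\mathcal D)$. Then delete the dense elements whose boxes have $g_I<1/4$.

For a dense box, $g_I\le\eta_*$ and $\mathbb Eg_I\ge1/2$, so $\mathbb P(g_I\ge1/4)\ge1/(4\eta_*)$. Its scale is below all sparse scales of the same ADR. Hence (11) applies with all selections revealed, and $\mathbb P(g_I\ge1/4\mid Y)\ge1/(8\eta_*)$. The expected remaining weight is therefore at least $\mathbb E\Phi(Y\cup\mathcal D)/(16\eta_*)$.

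Call an element *hit* if $\pi$ visits its ADR during its window, and *missed* otherwise. We bound the remaining weight in four parts.

- By (P3), the hit elements have total weight at most $\sum_tc(S_t)$.
- Each point in $Y$ is a shock. By (P2), the missed points have total weight at most the revenue lost by $\pi$.
- By (8), the missed sparse elements of a box have expected weight at most $\sum_e\gamma q_ev_e\,\mathbb E[g_I;M_I]\le\lambda pw^2\,\mathbb E[g_I;M_I]$.
- The caps of a dense box sum to at most $\lambda pw^2\eta_*/2$. Its remaining missed elements thus have expected weight at most $2\eta_*\lambda pw^2\,\mathbb E[g_I;M_I]$.

By (9), the expected total is $\lesssim J_T(\pi)$. Together with (12), this proves the lemma. ∎

### E. Approximation guarantee

**Theorem 2.** *There is a universal constant $C$ such that, for every instance of the model of Section II, every $\alpha$-balanced rule, every horizon $T$ and every policy $\pi$,*
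$$
J_T(\mathrm{balancing})\le C(1+\alpha)\Big(J_T(\pi)+T\sum_{i=1}^Dp_i\lambda_i\Big).
$$

*Proof.* Lemmas 6, 2 and 7 give
$$
\mathbb EV_1+\mathbb EV_2\lesssim\mathbb E\Phi(X)\le18\,\mathbb E\Phi(W)\lesssim J_T(\pi).
$$
The result follows from Lemma 5 and (2). ∎

We now remove the additive term.

**Corollary 1.** *There is a universal constant $C'$ such that every instance of the model of Section II has a set $S_0$ with the following property. Let $\hat\pi$ visit $S_0$ before every event, and apply the balancing policy with a rule from Theorem 1 to the other ADRs. Then $J_T(\hat\pi)\le C'J_T(\pi)$ for every $T$ and every policy $\pi$. The same factor holds for the discounted cost, for every discount factor, and for the long-run average cost.*

*For routing costs, the set $S_0$, the decisions of $\hat\pi$ and its tours can be computed from the likelihood ratios with polynomially many arithmetic operations per event. If $c(S)\ge\sum_{i\in S}p_i\lambda_i$ for all $S$, one may take $S_0=\emptyset$.*

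*Proof.* Let
$$
\phi=\min_S\Big\{c(S)+\sum_{i\notin S}p_i\lambda_i\Big\}.
$$
The shocks of period $t$ are independent of $S_t$, so $J_T(\pi)\ge T\phi$.

Choose $S_0$ with objective value at most $2\phi$. For routing costs this is the metric prize-collecting traveling salesman problem, for which [18] finds a tour within a factor two of optimal in polynomial time. Under the last hypothesis of the corollary, the empty set attains $\phi$.

By simulating the ADRs in $S_0$, the policy $\pi$ induces a randomized policy for the other ADRs. Since $c$ is monotone, its cost is at most $J_T(\pi)$. Theorem 2 with $\alpha\le2$ gives
$$
J_T(\hat\pi)\le2T\phi+3C\big(J_T(\pi)+2T\phi\big)\le(2+9C)\,J_T(\pi).
$$
The policy $\hat\pi$ does not depend on $T$. The cost with discount factor $\beta$ is $(1-\beta)\sum_{T\ge1}\beta^{T-1}J_T$, and the average cost is $\limsup_TJ_T/T$. Both inherit the inequality. ∎

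With noiseless readings the benchmark can be strengthened.

**Corollary 2.** *Suppose that $Q_{i0}$ and $Q_{i1}$ are mutually singular for every $i$. Then the balancing policy does not use the failure probabilities, and the bound of Theorem 2 holds even if $\pi$ knows all shocks in advance.*

*Proof.* Here $\ell^-=0$ and $\ell^+=\infty$, so $u_{it}$ is the indicator of failure. Every $Z_I$ is zero, and $\mathcal E$ contains only points. The proof of Lemma 7 then uses only the independence of the shocks and the first two bounds in Step 3. Those bounds hold for every realization and every schedule of visits. ∎

## IV. Conclusions

We studied the maintenance of independent, initially working, partially observed ADRs when the cost of a dispatch is shared among the devices visited. We showed that balancing estimated lost revenue against dispatch cost, after one preprocessing step, is within a universal constant factor of the optimal policy of the joint POMDP. This holds for all monotone subadditive dispatch costs and all reading distributions, and the policy runs in polynomial time for routing costs. It needs only the usual belief filter and one running sum per ADR. The scales and thresholds of Section III appear only in the analysis.

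Two questions remain open. The first is the true worst-case ratio of the balancing policy, which we expect to be far smaller than our bound. The second is whether a similar guarantee holds under a hard limit on the number of crews, if the policy is allowed a constant factor more crews than its benchmark.
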